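\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PX}{\mathbb{P}_X}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\Sknn}{\widehat{S}^{k\text{-NN}}}

\title{Nearest Neighbor and Kernel Survival Analysis:\\ A Short Proof of the Nonasymptotic Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Chen's (2019) nonasymptotic error bounds for nearest neighbor and kernel Kaplan-Meier estimators on separable metric spaces. An induction over the observed times bounds the estimation error by the extent to which the true survival function violates Efron's self-consistency equation. Up to a small bias, this violation is an average of independent bounded martingales, so a Chernoff bound finishes the argument. The only inequality that we cite without proof is Doob's maximal inequality. The resulting bounds imply the original ones with their stated constants, have better exponents, and do not need the censoring distribution to vary smoothly with the features.
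\end{abstract}

\section{Introduction}

Data on the time until a death, a relapse, or a machine failure are usually incomplete, because some subjects leave the study before the event occurs. Survival analysis is concerned with drawing conclusions from such censored data. When each subject has a feature vector $X$ and a survival time $T$, a basic target is the conditional survival function $S(t|x):=\PP(T>t\,|\,X=x)$.

\citet{beran} proposed estimating $S(\cdot|x)$ by running the estimator of \citet{km} on training subjects near $x$, selected as nearest neighbors or weighted by a kernel. \citet{dabrowska} proved an exponential error bound for the kernel version with Euclidean features. \citet{chen} obtained explicit bounds for both versions in any separable metric space. The main theorem there, for $k$ nearest neighbors, is proved by expanding the logarithm of the estimator in a Taylor series, following \citet{foldes}. Six error terms result. Controlling them takes eight lemmas, the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality, a union bound over a time grid, and a conditioning argument of \citet{cd} that makes the neighbors identically distributed. The kernel theorem requires a second pass through the analysis.

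Other exponential bounds for Kaplan-Meier estimators are available. \citet{blm} prove a DKW-type inequality for i.i.d.\ data by empirical process methods, with an unspecified constant. \citet{bladt} deduce a bound for non-identically distributed data from Dabrowska's theorem. In the counting process approach, the error is written as a stochastic integral \citep{gill}. \citet{cui} use this approach to bound the error at a fixed time for i.i.d.\ data, passing through the Nelson-Aalen estimator.

In this paper, we derive both of Chen's theorems from one elementary inequality for weighted Kaplan-Meier estimators. The proof has a deterministic step, which uses only that an interval is closed under convex combinations, and a probabilistic step, which is a Chernoff bound. It involves no expansion of the estimator, hazard function, stochastic integral, time grid, or DKW inequality. The subjects need not be identically distributed, so we can simply condition on all the feature vectors.

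The ingredients have classical origins. The process that we track comes from the self-consistency equation of \citet{efron}, which \citet{sb} study as a Volterra equation. Our deterministic step is an elementary counterpart of combining Duhamel's equation with an integration-by-parts inequality of the kind used by \citet{gill}. The martingale $\ind\{T>t\}/\PP(T>t)$ is standard \citep{sw}, and \citet{reeve} applies Doob's inequality to an exponential relative of it to prove the DKW inequality for uncensored data. We bound the distance to the $k$-th neighbor just as \citet{cd} and \citet{chen} do. Our contribution is the short argument that results from combining these ideas.

\section{Model and Nonparametric Estimators}

\textbf{Model.}
We work in the setting of \citet{chen}. Let $(X_i,T_i,C_i)$, $i=1,\dots,n$, be independent copies of $(X,T,C)$. The feature vector $X$ has law $\PX$ on a metric space $(\mathcal{X},\rho)$. The survival time $T\ge0$ and the censoring time $C\ge0$ are conditionally independent given $X$. We see only $X_i$, the observed time $Y_i:=T_i\wedge C_i$, and the indicator $\delta_i:=\ind\{T_i\le C_i\}$, where $\wedge$ denotes the minimum.

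\medskip\noindent
\textbf{Nonparametric survival function estimators.}
Given weights $w_i\ge0$, the weighted Kaplan-Meier estimator is
\begin{equation}
\Sh_w(t):=\prod_{s\le t}\bigg(1-\frac{\sum_i w_i\delta_i\ind\{Y_i=s\}}{\sum_i w_i\ind\{Y_i\ge s\}}\bigg),
\label{eq:km}
\end{equation}
where $s$ runs over the observed death times of subjects with positive weight. Fix a test point $x$. Beran's estimators correspond to two choices of weights.

\emph{$k$-NN survival estimator.} The estimator $\Sknn(\cdot|x)$ has $w_i=1$ for the $k$ subjects nearest to $x$, with ties broken uniformly at random, and $w_i=0$ for the others.

\emph{Kernel survival estimator.} For a kernel $K$ and a bandwidth $h>0$, the estimator $\Sh^K(\cdot|x;h)$ has $w_i=K(\rho(x,X_i)/h)/K(0)$. The division by $K(0)$ has no effect on~\eqref{eq:km}.

\section{Theoretical Guarantees}

Write $\ball_{x,r}$ for the closed ball with center $x$ and radius $r$, and $\supp(\PX)$ for the set of $x$ such that $\PX(\ball_{x,r})>0$ for every $r>0$. Chen's assumptions are as follows.
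\begin{itemize}
\item[\textbf{A1.}] \emph{The space $(\mathcal{X},\rho)$ is separable and $\PX$ is a Borel probability measure.} Consequently $X\in\supp(\PX)$ almost surely.
\item[\textbf{A2.}] \emph{For each $x\in\supp(\PX)$, the laws of $T$ and $C$ given $X=x$ have densities $f_T(\cdot|x)$ and $f_C(\cdot|x)$.} Chen also excludes almost sure censoring, which we do not need to do.
\item[\textbf{A3.}] \emph{For some $\theta\in(0,\frac12]$ and $\tau\in(0,\infty)$, we have $\PP(T\wedge C>\tau\,|\,X=x)\ge\theta$ for each $x\in\supp(\PX)$.}
\item[\textbf{A4.}] \emph{There are $\alpha,\lambda_T,\lambda_C>0$ such that for $t\in[0,\tau]$ and $x,x'\in\supp(\PX)$,}
\[
|f_T(t|x)-f_T(t|x')|\le\lambda_T\rho(x,x')^\alpha,\qquad
|f_C(t|x)-f_C(t|x')|\le\lambda_C\rho(x,x')^\alpha.
\]
\end{itemize}
Throughout, $\|g\|:=\sup_{t\in[0,\tau]}|g(t)|$. Fix $x\in\supp(\PX)$ and an error tolerance $\varepsilon\in(0,1)$. With $f_T^*$ the supremum of $f_T$ over $[0,\tau]\times\supp(\PX)$, Chen's critical distance is
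\[
h^*:=\Big(\frac{\varepsilon\theta}{18\Lambda}\Big)^{1/\alpha},
\qquad\text{where}\quad
\Lambda:=\max\Big\{\frac{2\tau}{\theta}(\lambda_T+\lambda_C),\ \lambda_T\tau+\frac{f_T^*\lambda_C\tau^2}{2}\Big\}.
\]
We need just one property of $h^*$. Call a radius $r$ \emph{admissible} if
\[
\|S(\cdot|x')-S(\cdot|x)\|\le\frac{\varepsilon\theta^2}{24}
\qquad\text{for all }x'\in\ball_{x,r}\cap\supp(\PX).
\]
Integrating the first inequality of A4 over time gives
\begin{equation}
\|S(\cdot|x')-S(\cdot|x)\|\le\lambda_T\tau\rho(x,x')^\alpha.
\label{eq:holder}
\end{equation}
Since $\Lambda\ge2\tau\lambda_T/\theta$, we have $\lambda_T\tau(h^*)^\alpha\le\varepsilon\theta^2/36$. Thus \emph{under A4, every radius $r\le h^*$ is admissible}.

\subsection*{$\bm{k}$-NN estimator results}

Here is the main guarantee. The appendix contains complete proofs of the three results stated in this section.

\begin{thm}[$k$-NN pointwise bound]
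\label{thm:knn}
Assume A1--A3, and let $x\in\supp(\PX)$ and $\varepsilon\in(0,1)$. Let $r$ be an admissible radius; under A4, we may take $r=h^*$. If $1\le k\le\frac12n\PX(\ball_{x,r})$, then
\begin{equation}
\PP\big(\|\Sknn(\cdot|x)-S(\cdot|x)\|>\varepsilon\big)
\le\exp\Big(-\frac{k\theta}{8}\Big)
+\exp\Big(-\frac{n\PX(\ball_{x,r})}{8}\Big)
+2\exp\Big(-\frac{k\varepsilon^2\theta^3}{75}\Big).
\label{eq:knn}
\end{equation}
\end{thm}

Each term accounts for one way in which the estimate can fail:
\begin{enumerate}
\item Few neighbors remain under observation at time $\tau$.
\item Some neighbor lies farther than $r$ from $x$.
\item An average of $k$ martingales, one per neighbor, strays from its mean by time $\tau$.
\end{enumerate}

\noindent
\textbf{Recovering the original bound.}
Theorem~3.1 of \citet{chen} states that under A1--A4, for $\frac{72}{\varepsilon\theta^2}\le k\le\frac12n\PX(\ball_{x,h^*})$, the probability in~\eqref{eq:knn} is at most
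\[
\exp\Big(-\frac{k\theta}{8}\Big)
+\exp\Big(-\frac{n\PX(\ball_{x,h^*})}{8}\Big)
+2\exp\Big(-\frac{k\varepsilon^2\theta^4}{648}\Big)
+\frac8\varepsilon\exp\Big(-\frac{k\varepsilon^2\theta^2}{162}\Big).
\]
This follows term by term from~\eqref{eq:knn} with $r=h^*$, because $\theta^3/75\ge\theta^4/648$. The fourth term, the lower bound on $k$, and the smoothness of $f_C$ turn out to be unnecessary.

\medskip\noindent
\textbf{Rate of convergence.}
Losing the factor $8/\varepsilon$ also removes the logarithm from Chen's bound on the expected squared error. Assume A1--A4, and suppose that $\PX(\ball_{x,r})\ge p_{\min}r^d$ for all $r\in(0,r^*]$, for some $p_{\min},d,r^*>0$. Take $k=\lceil n^{2\alpha/(2\alpha+d)}\rceil$ and $r=(2k/(np_{\min}))^{1/d}$. For large $n$ we have $r\le r^*$, so $n\PX(\ball_{x,r})\ge2k$. By~\eqref{eq:holder}, $r$ is admissible whenever $\varepsilon\ge\varepsilon_0:=24\lambda_T\tau r^\alpha/\theta^2$. The error never exceeds~1, so integrating~\eqref{eq:knn} against $2\varepsilon\,d\varepsilon$ gives
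\[
\EE\|\Sknn(\cdot|x)-S(\cdot|x)\|^2
\le\varepsilon_0^2+e^{-k\theta/8}+e^{-k/4}+\frac{150}{k\theta^3}
=O\big(n^{-2\alpha/(2\alpha+d)}\big).
\]

\subsection*{Kernel estimator results}

For kernels, Chen adds one assumption.
\begin{itemize}
\item[\textbf{A5.}] \emph{The kernel $K$ is nonincreasing and, for some $\phi>0$, is positive on $[0,\phi]$ and zero on $(\phi,\infty)$.}
\end{itemize}
The role of $k$ is now played by half of the expected total weight $\mu_h:=n\,\EE[K(\rho(x,X)/h)]/K(0)$.

\begin{thm}[Kernel pointwise bound]
\label{thm:kernel}
Assume A1--A3 and A5, and let $x\in\supp(\PX)$ and $\varepsilon\in(0,1)$. Let $h>0$ be such that $\phi h$ is admissible; under A4, it suffices that $\phi h\le h^*$. Then
\begin{equation}
\PP\big(\|\Sh^K(\cdot|x;h)-S(\cdot|x)\|>\varepsilon\big)
\le\exp\Big(-\frac{\mu_h\theta}{16}\Big)
+\exp\Big(-\frac{\mu_h}{8}\Big)
+2\exp\Big(-\frac{\mu_h\varepsilon^2\theta^3}{150}\Big).
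\label{eq:kernel}
\end{equation}
\end{thm}

This implies Theorem~3.2 of \citet{chen}. That theorem assumes A1--A5 and $\phi h\le(\frac{\varepsilon\theta}{18\Lambda_K})^{1/\alpha}$ for a constant $\Lambda_K\ge\Lambda$, so $\phi h\le h^*$. Put $\kappa:=K(\phi)/K(0)\le1$ and $p:=\PX(\ball_{x,\phi h})$. Then $\mu_h\ge\kappa np$, and the right side of~\eqref{eq:kernel} is at most
\[
4\exp\Big(-\frac{np\,\varepsilon^2\theta^3\kappa}{150}\Big)
\le\frac{216}{\varepsilon\theta^2\kappa}\exp\Big(-\frac{np\,\varepsilon^2\theta^4\kappa^4}{11664}\Big).
\]
The last expression is one of the four positive terms whose sum is Chen's bound.

Both theorems come from the following statement, in which feature vectors no longer appear.

\begin{prop}[Weighted Kaplan-Meier inequality]
\label{prop:km}
Let $\varepsilon,\theta\in(0,1)$, and let $S:[0,\tau]\to[\theta,1]$ be continuous. Let $T_1,C_1,\dots,T_\ell,C_\ell$ be independent nonnegative random variables with continuous distributions, and write $S_i(t):=\PP(T_i>t)$. Suppose that for every $i$,
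\[
\PP(Y_i>\tau)\ge\theta
\qquad\text{and}\qquad
\|S_i-S\|\le\frac{\varepsilon\theta^2}{24}.
\]
Then for any constants $w_1,\dots,w_\ell\in(0,1]$ with sum $m$,
\[
\PP\big(\|\Sh_w-S\|>\varepsilon\big)
\le\exp\Big(-\frac{m\theta}{8}\Big)+2\exp\Big(-\frac{m\varepsilon^2\theta^3}{75}\Big).
\]
\end{prop}

\section{Conclusions}

Efron's self-consistency equation and a maximal Chernoff bound suffice to prove, and to sharpen, the nearest neighbor and kernel guarantees of \citet{chen}. Proposition~\ref{prop:km} applies equally to other weights that are computed from the feature vectors or from an independent sample. It does not cover weights that depend on the observed times being weighted, such as those of Chen's adaptive kernel estimator. We also make no claim that the factor $\theta^3$ is optimal. Both points seem worth further study.

\appendix

\section{Supplemental Material}

Appendix~\ref{sec:outline} explains the idea of the proof and records the one concentration bound that we use. Appendices~\ref{sec:pf-knn} and~\ref{sec:pf-kernel} deduce the two theorems from Proposition~\ref{prop:km}, which is proved in Appendix~\ref{sec:pf-prop}.

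\section{Analysis Outline}
\label{sec:outline}

For a candidate survival function $S$, Efron's self-consistency equation says that the weighted average of
\[
\frac{\ind\{T_i>t\wedge C_i\}}{S(t\wedge C_i)}
\]
equals 1 at every time $t$. The Kaplan-Meier estimator solves this equation for as long as some subject remains under observation. We show that an approximate solution must be close to the Kaplan-Meier estimator. The true survival function is an approximate solution because the ratio above, with $S$ replaced by the survival function of subject $i$, is a bounded martingale with mean~1. To control the average at all times at once, we use the standard maximal form of the Chernoff bound.

\begin{lem}[Chernoff bound]
\label{lem:chernoff}
Let $(Z(t))_{t\in[0,\tau]}$ be a right-continuous martingale with mean $\mu$ such that $Z(\tau)$ is a finite sum of independent $[0,1]$-valued random variables. For $\eta\in(0,1)$,
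\[
\PP\big(\sup\nolimits_t Z(t)\ge(1+\eta)\mu\big)\le e^{-\mu\eta^2/3},
\qquad
\PP\big(\inf\nolimits_t Z(t)\le(1-\eta)\mu\big)\le e^{-\mu\eta^2/2}.
\]
In particular, taking $Z$ constant in time, any such sum $Z$ with mean $\mu$ satisfies
\begin{equation}
\PP(Z\le\mu/2)\le e^{-\mu/8}.
\label{eq:half}
\end{equation}
\end{lem}

\begin{proof}
Let $u=\pm\eta$ and $a=\log(1+u)$. Convexity gives $e^{az}\le1+uz$ for $z\in[0,1]$, so $\EE e^{aZ(\tau)}\le e^{u\mu}$ by independence. Doob's inequality \citep[Theorem~1.3.8]{ks} states that $\PP(\sup_tV(t)\ge c)\le\EE V(\tau)/c$ for every nonnegative right-continuous submartingale $V$ and every $c>0$. Taking $V=e^{aZ}$ and $c=e^{a(1+u)\mu}$ bounds the two probabilities by $e^{-\mu g(\eta)}$ and $e^{-\mu g(-\eta)}$, where
\[
g(u):=(1+u)\log(1+u)-u=\sum_{j\ge2}\frac{(-u)^j}{j(j-1)}.
\]
Finally, $g(\eta)\ge\eta^2/2-\eta^3/6\ge\eta^2/3$ and $g(-\eta)\ge\eta^2/2$.
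\end{proof}

\section{Proof of Theorem~\ref{thm:knn}}
\label{sec:pf-knn}

By~\eqref{eq:half}, outside an event of probability at most $\exp(-n\PX(\ball_{x,r})/8)$, more than $\frac12n\PX(\ball_{x,r})\ge k$ feature vectors lie in $\ball_{x,r}$. The $k$ nearest neighbors then lie in $\ball_{x,r}$, and almost surely in $\supp(\PX)$.

Condition on any such feature vectors $X_1,\dots,X_n$ and on the tie-breaking. The neighbors are now fixed, and their survival and censoring times are independent, with $S_i=S(\cdot|X_i)$. By A2, A3, and the admissibility of $r$, Proposition~\ref{prop:km} applies to them with $S=S(\cdot|x)$ and $m=k$. It supplies the other two terms of~\eqref{eq:knn}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:kernel}}
\label{sec:pf-kernel}

The kernel weights are independent and lie in $[0,1]$, and their sum $m$ has mean $\mu_h$. By~\eqref{eq:half}, $m>\mu_h/2$ outside an event of probability at most $e^{-\mu_h/8}$. Condition on feature vectors in $\supp(\PX)$ for which $m>\mu_h/2$. The subjects with positive weight lie in $\ball_{x,\phi h}$, so Proposition~\ref{prop:km} applies to them as above. It supplies the other two terms of~\eqref{eq:kernel}.\hfill$\square$

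\section{Proof of Proposition~\ref{prop:km}}
\label{sec:pf-prop}

Write $\Sh:=\Sh_w$ and $v_i:=w_i/m$, so that $\sum_iv_i=1$. Note that $S_i(t)\ge\PP(Y_i>\tau)\ge\theta$ for $t\in[0,\tau]$. On this interval, define
\[
R(t):=\sum_iv_i\ind\{Y_i>t\},
\qquad
W(t):=\sum_iv_i\frac{\ind\{T_i>t\wedge C_i\}}{S(t\wedge C_i)},
\qquad
M_i(t):=\frac{\ind\{T_i>t\wedge C_i\}}{S_i(t\wedge C_i)},
\]
and $M:=\sum_iv_iM_i$. We use two lemmas, which are proved at the end of this section. The first is deterministic.

\begin{lem}
\label{lem:stability}
If the $Y_i$ are positive and distinct, and $R(\tau)>0$, then
\[
\|\Sh-S\|\le\frac{2\|W-1\|}{R(\tau)}.
\]
\end{lem}

\begin{lem}
\label{lem:martingale}
The process $M$ is a right-continuous martingale with mean $1$.
\end{lem}

There are two bad events. First, $mR(\tau)$ is a sum of independent $[0,1]$-valued variables, and its mean is at least $m\theta$. Hence~\eqref{eq:half} gives
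\[
\PP\big(R(\tau)\le\theta/2\big)\le\exp\Big(-\frac{m\theta}{8}\Big).
\]
Second, the variables $\theta w_iM_i(\tau)$ are independent and lie in $[0,1]$. By Lemma~\ref{lem:martingale}, we may apply Lemma~\ref{lem:chernoff} to $Z=m\theta M$, with $\mu=m\theta$ and $\eta=\varepsilon\theta/5$, to get
\[
\PP\big(\|M-1\|>\varepsilon\theta/5\big)\le2\exp\Big(-\frac{m\varepsilon^2\theta^3}{75}\Big).
\]

Suppose that neither event occurs, so that in particular $M\le6/5$. The $i$-th term of $W(t)$ is the $i$-th term of $M(t)$ multiplied by $(S_i/S)(t\wedge C_i)$, and $\|S_i/S-1\|\le\varepsilon\theta/24$. The terms are nonnegative, so
\[
\|W-1\|\le\|M-1\|+\frac{\varepsilon\theta}{24}\|M\|
\le\frac{\varepsilon\theta}{5}+\frac{\varepsilon\theta}{20}=\frac{\varepsilon\theta}{4}.
\]
The $Y_i$ are almost surely positive and distinct, and $R(\tau)>\theta/2$. Lemma~\ref{lem:stability} therefore gives $\|\Sh-S\|\le\varepsilon$.\hfill$\square$

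\subsection{Proof of Lemma~\ref{lem:stability}}

The inequality $T_i>t\wedge C_i$ holds exactly when subject $i$ either has $Y_i>t$ or was censored at a time $Y_i=C_i\le t$. Therefore
\[
W(t)=\frac{R(t)}{S(t)}+\sum_{i:\,\delta_i=0,\ Y_i\le t}\frac{v_i}{S(Y_i)}.
\]
By~\eqref{eq:km}, at a death time $s\le\tau$ the estimator $\Sh$ is multiplied by $R(s)/R(s-)>0$, where $s-$ indicates a left limit. So $\Sh$ is positive on $[0,\tau]$, and $R/\Sh$ does not change at deaths. Replace $S$ by $\Sh$ in the first term of $W$ only, and call the result
\[
A(t):=\frac{R(t)}{\Sh(t)}+\sum_{i:\,\delta_i=0,\ Y_i\le t}\frac{v_i}{S(Y_i)}.
\]
Then
\begin{equation}
W-A=R\cdot\Big(\frac1S-\frac1{\Sh}\Big).
\label{eq:gap}
\end{equation}

The step function $A$ starts at $A(0)=1$ and changes only when a subject is censored. If subject $i$ is censored at time $s$, then $R$ drops by $v_i$, while $S$ and $\Sh$ are continuous at $s$. By~\eqref{eq:gap},
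\[
A(s)-A(s-)=v_i\Big(\frac1{S(s)}-\frac1{\Sh(s)}\Big)=\frac{v_i}{R(s-)}\big(W(s-)-A(s-)\big).
\]
As $0<v_i\le R(s-)$, this says that \emph{$A(s)$ is a convex combination of $A(s-)$ and $W(s-)$}. By induction over the censoring times, $A$ never leaves the closed interval with center $1$ and radius $\|W-1\|$. Hence $\|W-A\|\le2\|W-1\|$. Since $S$ and $\Sh$ take values in $(0,1]$ and $R$ is nonincreasing, on $[0,\tau]$ we have
\[
|\Sh-S|\le\Big|\frac1S-\frac1{\Sh}\Big|=\frac{|W-A|}{R}\le\frac{2\|W-1\|}{R(\tau)}.
\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:martingale}}

Each $M_i$ is bounded and right-continuous, and $M_i(0)=1$ almost surely. Let $\mathcal{F}_t$ be generated by all the $C_j$ and all the events $\{T_j>u\}$ with $u\le t$. Then $M_i$ is adapted to $(\mathcal{F}_t)$. Fix $s\le t\le\tau$. On $\{Y_i\le s\}$, we have $M_i(t)=M_i(s)$. On $\{Y_i>s\}$, independence gives
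\[
\EE[M_i(t)\,|\,\mathcal{F}_s]
=\frac{\PP(T_i>t\wedge C_i\,|\,\mathcal{F}_s)}{S_i(t\wedge C_i)}
=\frac{S_i(t\wedge C_i)/S_i(s)}{S_i(t\wedge C_i)}
=\frac1{S_i(s)}=M_i(s).
\]
Thus each $M_i$ is a martingale with mean~1 for the same filtration, and so is their weighted average $M$.\hfill$\square$

\end{document}
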